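# Runaway Excitation in Random Autoregressive Point-Process Networks: Locating Its Onset with a Gaussian Moment Closure

Claude

*Autonomous unpublished manuscript*

**Keywords:** Point processes, Moment closure, Random networks, Explosion

## Abstract

Point-process generalized linear models with an exponential link are prone to runaway excitation. Rule and Sanguinetti (2018) proposed replacing such models by latent state-space models obtained from a Gaussian moment closure, and detecting runaway through the divergence of the closure. We prove a network version of both proposals. The network has $n$ neurons, an uncapped exponential link, bounded Lipschitz filters and a non-positive self-history filter. Its couplings have a mean part of order $1/n$ and an i.i.d. sub-Gaussian part of order $1/\sqrt n$.

Before the time $T_*$ at which the network's closure equations diverge, the law of any $o(n)$ neurons, averaged over couplings, is close in total variation to that of independent neurons driven by latent Gaussian processes. If the random coupling is nonzero at zero lag, the number of spikes per neuron diverges with $n$ at every time after $T_*$, whatever the mean coupling. If the mean coupling at zero lag is also sufficiently excitatory, the explosion time converges in probability to $T_*$. Any strictly positive mean suffices when the self-history filter vanishes at zero lag. For homogeneous networks with exponential filters, no self-history filter and nonnegative mean coupling, we obtain the exact critical input for runaway.

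## Introduction

Point-process generalized linear models (PPGLMs) express the log-intensity of each neuron as a linear function of past spikes (Truccolo et al., 2005). They are easy to fit, but simulations of fitted models often escape to enormous firing rates (Gerhard et al., 2017; Hocker and Park, 2017). One would like to read from the parameters whether this will happen, and when.

Rule and Sanguinetti (2018) approached this question through latent state-space models (SSMs). They approximate the spiking history by a Gaussian process, so that a log-intensity with mean $\mu$ and variance $\Sigma$ gives the mean rate $\exp(\mu+\Sigma/2)$. They suggest that the resulting SSM can stand in for the PPGLM, and that divergence of its moment equations signals runaway. They also ask how such models converge to neural fields. Their evidence is a formal derivation and a simulated neuron. Exact equivalence at finite size is exceptional: a stationary linear Hawkes process with a continuous nonzero kernel is a Cox process only if the kernel is exponential (Petrillo, 2026).

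Large networks are a natural place to seek an exact statement. With couplings of order $1/n$, input fluctuations vanish and the limit is a first-order mean-field or neural field equation (Delattre et al., 2016; Chevallier et al., 2019). With random couplings of order $1/\sqrt n$, fluctuations survive. This is the setting of dynamic mean-field theory (Sompolinsky et al., 1988), whose stationary equations for exponential-link neurons were obtained non-rigorously by van Meegen and van Albada (2019). Rigorous limits of this kind are known for bounded interactions (Ben Arous and Guionnet, 1995; Grunwald, 1996; Cabana and Touboul, 2013; Dembo et al., 2021), where no explosion can occur. See Touboul (2026) for recent work on universality. A phase of unbounded growth is also predicted for random Lotka–Volterra systems (Bunin, 2017).

The exponential link raises two difficulties. First, firing rates are log-normal and have no exponential moments, so a few very active neurons might destroy the network before the closure diverges. Second, divergence of the closure does not itself imply that the network emits many spikes. In our case study, the predicted number of spikes per neuron *stays finite* as the divergence is approached. What happens next lies beyond the reach of the limit equations.

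In this letter we address both difficulties for networks with i.i.d. sub-Gaussian couplings, bounded Lipschitz filters and non-positive self-history. Theorem 1 shows that the Gaussian closure is asymptotically exact on its whole interval of existence. Theorem 2, the main result, shows that runaway follows immediately afterwards if the random coupling acts at zero lag. Under an explicit condition on the mean coupling, it also identifies the limit of the explosion time. We know of no earlier theorem identifying the explosion time of a disordered spiking network. Theorem 3 computes the stability boundary in a case with exponential filters.

## Results

We first define the network and its latent description, then treat the times before and after the divergence, and end with a case study. Technical proofs are in the appendices.

Constants $c,C>0$ may change from line to line and never depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $v_\pm$ for coordinatewise positive and negative parts. "With high probability" means with probability tending to one as $n\to\infty$.

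### A randomly coupled PPGLM

Neuron $i$ has a spike train $y_i$, viewed as a counting measure, with counting process $N_i(t)$. The history is empty at time zero. For a filter $f$, put $(f*y)(t)=\int_{[0,t)}f(t-s)\,y(ds)$. Given a history basis $B=(B_1,\dots,B_K)$, let $z_j=B*y_j$. The conditional intensities are

$$
\log\lambda_i(t)=I(x_i,t)+(H_0*y_i)(t)+\frac1n\sum_{j=1}^n\big(\bar H(x_i,x_j,\cdot)*y_j\big)(t)+\frac1{\sqrt n}\sum_{j=1}^nJ_{ij}^\top z_j(t). \tag{1}
$$

We assume throughout:

- The positions $x_i$ are i.i.d. with law $\rho$ on a compact set $\mathcal D\subset\mathbb R^d$.
- The input $I$, self-history filter $H_0$, mean filter $\bar H$ and basis $B$ are bounded and Lipschitz in all arguments, and $H_0\le0$.
- The $Kn^2$ components of the weights $J_{ij}\in\mathbb R^K$ are i.i.d. and independent of the positions. Their law is fixed and sub-Gaussian, with mean zero and variance one.

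The filters $\bar H$ and $B$ may change sign. The process is defined spike by spike until its *explosion time* $\zeta_n\in(0,\infty]$, the accumulation point of the spike times. The number of spikes per neuron is $\bar N_n(t)=n^{-1}\sum_iN_i(t)$, which is infinite for $t\ge\zeta_n$.

Probabilities include the draw of the network. By Markov's inequality, every statement of convergence in probability below also holds conditionally on the network, outside a set of networks of vanishing probability.

### The latent state-space model and its moment equations

Let $\theta=(\mu,\Sigma)$ consist of a mean $\mu(x,t)$ and a covariance function $\Sigma(t,s)$. Write $\|\theta\|_t$ for its supremum norm over all positions and all times in $[0,t]$. Define a single-neuron law $Q_\theta$ by

$$
x\sim\rho,\qquad X\sim\mathrm{GP}\big(\mu(x,\cdot),\Sigma\big),\qquad \lambda(t)=\exp\big(X(t)+(H_0*y)(t)\big). \tag{2}
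$$

The latent Gaussian process $X$ receives no feedback from the spikes. Denote expectation under $Q_\theta$ by $\langle\cdot\rangle_\theta$. The *closure equations* require $X$ to have the first two moments of the network input:

$$
\mu(x,t)=I(x,t)+\big\langle(\bar H(x,x',\cdot)*y)(t)\big\rangle_\theta,\qquad \Sigma(t,s)=\big\langle z(t)^\top z(s)\big\rangle_\theta, \tag{3}
$$

where $(x',y)\sim Q_\theta$ and $z=B*y$.

When $H_0=0$, model (2) is a log-Gaussian Cox process at each position. Equations (3) then form a neural field with a fluctuation correction:

$$
\begin{aligned}
r(x,t)&=\exp\big(\mu(x,t)+\tfrac12\Sigma(t,t)\big),\\
\mu(x,t)&=I(x,t)+\int\!\!\int_0^t\bar H(x,x',t-u)\,r(x',u)\,du\,\rho(dx'),\\
\Sigma(t,s)&=\int\!\!\int_0^{t\wedge s}B(t-u)^\top B(s-u)\,r(x,u)\,du\,\rho(dx)\\
&\quad+\int\!\!\int_0^t\!\!\int_0^sB(t-u)^\top B(s-u')\,r(x,u)r(x,u')\,e^{\Sigma(u,u')}\,du'\,du\,\rho(dx).
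\end{aligned} \tag{4}
$$

The first line is the log-normal rate formula of Rule and Sanguinetti (2018). The covariance equation differs from their single-neuron equation, because here the summed input is Gaussian while individual histories are not.

**Proposition 1.** *Equations (3) have a unique continuous solution on a maximal interval $[0,T_*)$, with $0<T_*\le\infty$. If $T_*<\infty$, then $\|\theta\|_t\to\infty$ and $\langle N(t)^2\rangle_\theta\to\infty$ as $t\uparrow T_*$.*

The proof is in Appendix A. From now on $\theta$ denotes this solution, and we drop it from the brackets.

### The closure is exact until it diverges

**Theorem 1.** *Fix $T<T_*$. Let $P$ be the law of the positions and spike trains of (1) on $[0,T]$, averaged over $J$, and let $Q=Q_\theta^{\otimes n}$. There are $c,C>0$ such that the following hold for large $n$.*

*(a) For every $p>0$, $P(\zeta_n\le T)=O(n^{-p})$. Uniformly over events $A$,*
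$$P(A)\le e\,Q(A)^c+O(n^{-p}).$$

*(b) For $1\le\ell\le n$, the law of the first $\ell$ neurons is within $C\sqrt{\ell/n}$ of $Q_\theta^{\otimes\ell}$ in total variation.*

The proof is in Appendix B. Its key estimate is that the log-likelihood of a spike train is Lipschitz in $\theta$, with a constant that grows only polynomially in the spike count. Such growth is compatible with log-normal rates.

Part (a) transfers the law of large numbers from $Q$ to $P$. In particular, for $t<T_*$,

$$
\bar N_n(t)\to\langle N(t)\rangle,\qquad \frac1n\sum_iN_i(t)^2\to\langle N(t)^2\rangle\qquad\text{in probability.} \tag{5}
$$

### The network runs away when the closure diverges

Define three zero-lag quantities,

$$
g=\|B(0)\|,\qquad m=\min_{x,x'}\bar H(x,x',0),\qquad a=-H_0(0).
$$

They measure random coupling, mean coupling and refractoriness.

**Theorem 2.** *Suppose $g>0$.*

*(a) For $t<T_*$, $\bar N_n(t)$ converges in probability to a finite limit. For every $t>T_*$, $\bar N_n(t)\to\infty$ in probability.*

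*(b) Suppose also that, for independent standard normal variables $\xi,\xi'$,*

$$
\mathbb E\Big[\big(g\xi'+m/\sqrt\pi-\sqrt2\,a\,\xi_+\big)_-^2\Big]<\frac{g^2}2. \tag{6}
$$

*Then $\zeta_n\to T_*$ in probability.*

Part (a) places no restriction on the sign or size of the mean coupling. For $a=0$, condition (6) is equivalent to $m>0$. For any $a$, it holds once $m$ is large enough.

Past $T_*$ there is no Gaussian description, and the spike counts may depend on the couplings in a complicated way. We therefore use a bound that holds for all relevant count vectors at once. Let $W$ be the matrix of zero-lag responses,

$$
W_{ij}=-a\,\mathbf 1_{i=j}+\frac1n\bar H(x_i,x_j,0)+\frac1{\sqrt n}J_{ij}^\top B(0).
$$

**Lemma 1.** *Suppose $g>0$. There are $\kappa,\delta>0$ such that, with high probability,*

$$
\|(Wv)_+\|\ge\kappa\|v\| \tag{7}
$$

*for all $v\in\mathbb R^n_+$ with $\|v\|_1\le\delta\sqrt n\,\|v\|$. Under (6), inequality (7) holds with high probability for all $v\in\mathbb R_+^n$.*

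The proof is in Appendix C.

**Proof of Theorem 2.** Theorem 1 and (5) cover the times before $T_*$, including the case $T_*=\infty$. Suppose $T_*<\infty$. By monotonicity it suffices to consider the time $T_*+\varepsilon$ for small $\varepsilon>0$.

*Recent spikes dominate the input.* Put $t_0=T_*-\varepsilon$. Let $v_j(t)$ count the spikes of neuron $j$ in $(t_0,t)$, and let $u_i=\log\lambda_i$. With high probability, each of the $K$ component matrices of $J$ has norm at most $C\sqrt n$ (Vershynin, 2018, Theorem 4.4.5). On this event,

$$
\|u(t)-Wv(t)\|\le C\big(\sqrt n+\|N(t_0)\|+\varepsilon\|v(t)\|\big) \tag{8}
$$

for $t_0<t\le T_*+\varepsilon$ and $t<\zeta_n$, with $C$ independent of $\varepsilon$. Indeed, spikes up to $t_0$ contribute at most $CN_j(t_0)$ to any filtered history of neuron $j$. Replacing a filter by its zero-lag value on the later spikes causes an error of at most $C\varepsilon v_j(t)$. The random term is then controlled by the matrix norms, and the mean term by $\|\cdot\|_1\le\sqrt n\|\cdot\|$.

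Take $\varepsilon$ so small that $C\varepsilon\le\kappa/4$. By (5), the first two terms on the right of (8) total at most $C_\varepsilon\sqrt n$ with high probability.

Fix $L\ge\max(1,4C_\varepsilon/\kappa)$. By Proposition 1 and (5), there is $t_1\in(t_0,T_*)$ such that $\|N(t_1)-N(t_0)\|\ge L\sqrt n$ with high probability. Counts only increase, so $\|v(t)\|\ge L\sqrt n$ for all $t>t_1$. The right side of (8) is then at most $\kappa\|v(t)\|/2$.

Let $\mathcal E$ be the intersection of these events with that of Lemma 1. It is determined by the network and the spikes up to $t_1$.

*A lower bound on the total rate.* Work on $\mathcal E$, at a time $t\in(t_1,T_*+\varepsilon]$ before explosion, and put $k=\|v(t)\|_1$. Since $e^u\ge u_+^2$, whenever $v(t)$ satisfies (7) we have

$$
\sum_i\lambda_i(t)\ge\|u(t)_+\|^2\ge\frac{\kappa^2}4\|v(t)\|^2\ge\nu_k:=\frac{\kappa^2}4\max\Big(L^2n,\frac{k^2}n\Big). \tag{9}
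$$

Each spike raises $k$ by one. At any level $k$ where (9) is guaranteed, the time spent at that level within $(t_1,T_*+\varepsilon]$ therefore has conditional mean at most $1/\nu_k$. Splitting the sum at $k=Ln$ gives

$$
\sum_{k\ge0}\frac1{\nu_k}\le\frac{C}{\kappa^2L}. \tag{10}
$$

*Part (a).* Fix $M$ and require also $L\ge M/\delta$. For $k\le Mn$ we have $\|v\|_1\le\delta Ln\le\delta\sqrt n\|v\|$, so Lemma 1 guarantees (9). If $\bar N_n(T_*+\varepsilon)\le M$, the process spends time at least $\varepsilon$ at these levels. Markov's inequality and (10) give

$$
\limsup_n\Pr\big(\bar N_n(T_*+\varepsilon)\le M\big)\le\frac{C}{\kappa^2L\varepsilon}.
$$

Now let $L\to\infty$.

*Part (b).* Under (6), inequality (9) holds at every level. The same bound therefore applies to $\Pr(\zeta_n>T_*+\varepsilon)$. ∎

### Case study: exponential filters

Take a constant input $I$, and

$$
H_0=0,\qquad K=1,\qquad B(\tau)=ge^{-\tau},\qquad \bar H(x,x',\tau)=me^{-\tau},\qquad g>0.
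$$

The mean rate $r(t)$ in (4) no longer depends on position. Define

$$
V_q(\Delta)=\tfrac12\Delta^2-q\,(e^\Delta-1-\Delta)
$$

and

$$
I_c=\max\Big\{\log r-mr-\frac{q+\Delta}2\;:\;0<q<1,\ \ \Delta>0,\ \ r=\frac{\sqrt{qe^{-q}}}g,\ \ V_q(\Delta)=\frac{g^2qe^{-q}}8\Big\}. \tag{11}
$$

**Theorem 3.** *In this model the following hold.*

*(a) For every real $m$, the integral of $r$ over any subinterval of $[0,T_*)$ of length at most one is at most $c_g=\sqrt2\,e/g$. Hence $\langle N(t)\rangle$ has a finite limit as $t\uparrow T_*$ whenever $T_*<\infty$. Moreover, $T_*<\infty$ if $I>\log c_g+2|m|c_g$.*

*(b) For $m\ge0$, $T_*=\infty$ if and only if $I\le I_c$.*

Together with Theorem 2, this gives a sharp transition for $m>0$. The explosion time tends to infinity when $I\le I_c$, and to a finite deterministic limit when $I>I_c$. In the second case the limiting spike count per neuron jumps from a finite value to infinity at $T_*$.

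First-order mean-field theory gives $\dot\mu=I-\mu+me^\mu$. For $m>0$ its critical input is $\max_r(\log r-mr)=-1-\log m$, which is strictly larger than $I_c$. For $m\le0$ it is stable at every input, whereas the network runs away once the input is large enough.

**Proof of (a).** Let $[t_0,t_1]\subset[0,T_*)$ have length at most one, and set $\Theta(t)=(g/e)\int_{t_0}^tr$. All terms of the covariance equation are nonnegative, so on this interval

$$
\Sigma(t,s)\ge\int_{t_0}^t\!\int_{t_0}^se^{\Sigma(u,u')}\,d\Theta(u')\,d\Theta(u).
$$

In the variables $(\alpha,\beta)=(\Theta(t),\Theta(s))$, the corresponding equality is Liouville's equation $U=\int_0^\alpha\!\int_0^\beta e^U$. Its solution on $\{\alpha\beta<2\}$ is $U=-2\log(1-\alpha\beta/2)$. The Picard iterates from zero increase to $U$ and stay below $\Sigma$. Since $\Sigma$ is bounded on $[t_0,t_1]^2$, we get $\Theta(t_1)<\sqrt2$, which is the stated bound.

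If $T_*=\infty$, summing over unit intervals gives $\mu(t)\ge I-2|m|c_g$. Since $r\ge e^\mu$ and $\int_0^1r\le c_g$, this forces $I\le\log c_g+2|m|c_g$. ∎

**Proof of (b).** The constraint in (11) has a solution for small $q$, and none at $q=1$ or $\Delta=0$. The objective is at most $\frac12\log q-\frac12\Delta-\log g$. Its superlevel sets are therefore compact, and the maximum is attained.

Let $\phi(\tau)=\frac12e^{-|\tau|}$, the Green's function of $1-\partial_\tau^2$. The stationary covariance equation at rate $r$ is

$$
S=\Psi_r(S):=g^2r\,\phi+g^2r^2\int_{\mathbb R}\phi(\cdot-\tau)\,e^{S(\tau)}\,d\tau.
$$

For bounded even continuous $S$, this is equivalent to

$$
S''=S-g^2r^2e^S\quad\text{on }(0,\infty),\qquad S'(0+)=-g^2r/2. \tag{12}
$$

We solve it by conservation of energy, as in Sompolinsky et al. (1988).

Suppose $I\le I_c$, and take a maximizer $(q,\Delta,r)$. The ratio $V_q(w)/w^2$ is decreasing, so $V_q>0$ on $(0,\Delta]$. Let $w'=-\sqrt{2V_q(w)}$ with $w(0)=\Delta$. Since $g^2r^2e^q=q$, the function $S(\tau)=q+w(|\tau|)$ solves (12). Also $\bar\mu:=\log r-S(0)/2\ge I+mr$.

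For $m\ge0$, the right side of (4) is increasing in $(\mu,\Sigma)$. Its iterates from $(I,0)$ therefore increase and remain below $(\bar\mu,S(t-s))$. Their limit is a bounded continuous solution for all time, so $T_*=\infty$.

Conversely, suppose $T_*=\infty$. Put $r_-=\liminf_{t\to\infty}r(t)$ and $S_-(\tau)=\liminf_{t\to\infty}\Sigma(t+\tau,t)$. Part (a) and $m\ge0$ give $e^I\le r_-\le c_g$. Fatou's lemma in (4) gives

$$
S_-\ge\Psi_{r_-}(S_-),\qquad \log r_-\ge I+mr_-+\tfrac12S_-(0). \tag{13}
$$

In particular $S_-(0)<\infty$. The iterates of $\Psi_{r_-}$ from zero increase and stay below $S_-$. Each is even and nonincreasing on $[0,\infty)$, because convolution with $\phi$ preserves this property. Their limit $S$ has the same shape, is bounded by $S_-(0)$, and solves (12) with $r=r_-$.

Let $q=S(\infty)$ and $\Delta=S(0)-q>0$. The fixed-point equation gives $q=g^2r_-^2e^q$. The function $w=S-q$ solves $w''=V_q'(w)$, and both $w$ and $w'$ vanish at infinity. Hence

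$$
V_q(\Delta)=\tfrac12w'(0+)^2=g^2qe^{-q}/8.
$$

Positivity of $V_q(\Delta)$ forces $q<1$. Thus $(q,\Delta,r_-)$ is admissible in (11), and (13) gives $I\le I_c$. ∎

## Discussion

In the networks studied here, the Gaussian closure gives the limiting law of recorded neurons for as long as it exists. When the random coupling acts at zero lag, the end of its existence is the onset of runaway. The case study shows how this happens. The second moment of the spike counts diverges while the first stays finite, so the divergence is carried by a vanishing fraction of very active neurons. Lemma 1 shows that such concentrated activity necessarily excites other neurons, even when the mean coupling is inhibitory.

Two questions remain open. First, without condition (6) we prove that the count per neuron diverges, but not that infinitely many spikes occur. The second half of Lemma 1 cannot be extended to cover this case. For Gaussian weights with $a=0$ and $\bar H=0$, the matrices $W$ and $-W^\top$ have the same law, so the minimax theorem gives a nonzero $v\ge0$ with $Wv\le0$ with probability at least one half. Second, when $T_*=\infty$ we show that the explosion time diverges, but not how quickly.

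The latent process in (2) need not be low-dimensional, and it includes the frozen differences between neurons as well as their temporal fluctuations. Our results make no claim about the accuracy of the single-neuron closure of Rule and Sanguinetti (2018). They also do not cover correlated reciprocal couplings or excitatory self-history of order one.

## Appendix

### Appendix A: likelihood estimates and existence of the closure

Let $X$ be a jointly measurable process on $[0,t]$, with $t\le T$. Let $y$ be a counting measure on $[0,t]$ with $k$ points, and $\omega$ a measure of mass at most $T$. Define

$$
R=\int e^X\,d\omega,\qquad Z(y)=\mathbb E\,e^{\int X\,dy-R},\qquad [F]=\frac{\mathbb E\big(F\,e^{\int X\,dy-R}\big)}{Z(y)}.
$$

For a neuron with intensity as in (2), take $\omega(ds)=e^{(H_0*y)(s)}ds$, which has mass at most $T$ because $H_0\le0$. The density of its spike times on $[0,t)$ is $Z(y)$ times a factor that does not involve the law of $X$. Its intensity given its position and past spikes is

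$$
e^{(H_0*y)(t)}\,\frac{Z(y+\delta_t)}{Z(y)}, \tag{14}
$$

where $\delta_t$ is a unit mass at $t$.

Suppose $|\mathbb EX(s)|\le b$ and $\mathbb Ee^{pX(s)}\le e^{bp^2}$ for all $s$ and all $p\ge1$. Jensen's inequality gives $Z\ge e^{-C(1+k)}$. Hölder's inequality gives $\mathbb ER^6\le C$ and $\mathbb Ee^{2\int Xdy}\le e^{Ck^2}$. By Cauchy–Schwarz,

$$
\big[(1+k+R)^3e^R\big]\le e^{C(1+k)^2},\qquad\text{and hence}\qquad[R^p]\le C_p(1+k)^{2p}. \tag{15}
$$

The second bound holds because the event $R>C(1+k)^2+s$ has tilted probability at most $e^{-s}$. The constants depend only on $b$ and $T$.

**Lemma 2.** *For two measurable Gaussian processes with parameters $\theta,\theta'$ bounded by $b$ on $[0,t]$,*

$$
|\log Z_\theta(y)-\log Z_{\theta'}(y)|\le C(1+k)^4\,\|\theta-\theta'\|_t.
$$

*Proof.* First let $\omega$ have finite support, so that only finitely many values of $X$ are involved. Write $(\dot\mu,\dot\Sigma)=\theta'-\theta$, $\theta_\alpha=(1-\alpha)\theta+\alpha\theta'$ and $\nu=y-e^X\omega$. Gaussian integration by parts gives

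$$
\partial_\alpha\log Z_{\theta_\alpha}=\Big[\int\dot\mu\,d\nu+\frac12\iint\dot\Sigma\,d\nu\,d\nu-\frac12\int\dot\Sigma(s,s)e^{X(s)}\omega(ds)\Big].
$$

The total variation of $\nu$ is at most $k+R$, so (15) gives the claim.

For general $\omega$, use empirical measures of i.i.d. samples from the normalized $\omega$, rescaled to the same mass. The corresponding values of $R$ converge almost surely. Both likelihoods then converge, by domination with $e^{\int Xdy}$. ∎

The next lemma is a multiplicative Lindeberg estimate. Dembo et al. (2021) applied Lindeberg's method to averaged likelihoods of diffusions.

**Lemma 3.** *Let $X=\mu+\sum_lJ_lw_l$ be a finite sum, with deterministic functions $\mu,w_l$ and i.i.d. weights $J_l$ distributed as in (1). Put $\eta_l=\sup|w_l|$. Suppose $|\mu|\le b$, $\sum_l\eta_l^2\le b$ and $\max_l\eta_l(1+k)^2\le1$. Replacing all weights by standard Gaussians changes $\log Z(y)$ by at most $C(1+k)^6\sum_l\eta_l^3$.*

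*Proof.* Replace the weights one at a time. At step $l$, let $X$, $R$ and $[\cdot]$ refer to the intermediate process with the $l$th weight set to zero. Sub-Gaussianity gives (15), uniformly over the steps. Write $w=w_l$ and $\eta=\eta_l$. Setting that weight to $u$ multiplies $Z$ by

$$
f(u)=[e^{\psi(u)}],\qquad \psi(u)=u\int w\,dy-\int e^X(e^{uw}-1)\,d\omega.
$$

With $s=\min(1,\eta|u|)$, we have $\psi(u)\le\eta|u|k+sR$. For $p\ge1$ we also have $|\psi^{(p)}(u)|\le\eta^p(k+R)e^{\eta|u|}$.

Put $U=(1+k+R)^3$. Hölder's inequality and (15) give

$$
[Ue^{sR}]\le[U]^{1-s}[Ue^R]^s\le C(1+k)^6e^{C|u|}.
$$

Therefore $|f'''(u)|\le C\eta^3(1+k)^6e^{C|u|}$. The two weight laws share their first two moments, so by Taylor's formula their averages of $f$ differ by at most $C\eta^3(1+k)^6$.

By Jensen's inequality, the logarithm of either average is at least $-C\eta^2[R]\ge-C$. The logarithms therefore also differ by at most $C\eta^3(1+k)^6$. Sum over $l$. ∎

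**Proof of Proposition 1.** Write $\Phi(\theta)$ for the right side of (3). The spike train in (2) is dominated by a Cox process of rate $e^X$. Thus, when $\|\theta\|_T\le b$,

$$
\big\langle(N(t)-N(s))^p\big\rangle_\theta\le C_{p,b,T}\,(t-s),\qquad s\le t\le T,\quad p\ge1. \tag{16}
$$

It follows that $\Phi(\theta)$ is continuous. Its second component is a covariance function, and $\|\Phi(\theta)\|_t\le C_0(1+\langle N(t)^2\rangle_\theta)$, with $C_0$ depending only on the input and filters.

Suppose the solution is known on $[0,t_0]$, possibly with $t_0=0$. Set $b=C_0(2+\langle N(t_0)^2\rangle)$. Consider its continuous extensions to $[0,t_0+h]$, as a mean and covariance, with norm at most $b$. They form a complete convex set. This set is nonempty, since it contains the extension frozen at $t_0$.

By (16), $\langle N(t_0+h)^2\rangle\le\langle N(t_0)^2\rangle+C\sqrt h$ on this set. Hence $\Phi$ preserves it for small $h$.

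Let $\theta,\theta'$ be two such extensions, and $F$ one of the functions averaged in (3). Subtract from $F$ its value on the spike train cut off at $t_0$. The subtracted term has the same mean under both laws. The remainder is bounded by $Ck^2$, where $k=N(t_0+h)$, and vanishes unless a spike occurs after $t_0$.

By Lemma 2, the spike-train densities $p_\alpha$ along the segment $\theta_\alpha$ satisfy

$$
|p_1-p_0|\le C(1+k)^4\,\|\theta-\theta'\|_{t_0+h}\int_0^1p_\alpha\,d\alpha.
$$

Cauchy–Schwarz and (16) now give

$$
\|\Phi(\theta)-\Phi(\theta')\|_{t_0+h}\le C\sqrt h\,\|\theta-\theta'\|_{t_0+h}.
$$

This proves local existence. It also proves uniqueness, since the estimate holds for any fixed bound $b$.

The step $h$ depends only on upper bounds for $t_0$ and $\langle N(t_0)^2\rangle$. A finite maximal time therefore requires $\langle N(t)^2\rangle\to\infty$. By (16), this also forces $\|\theta\|_t\to\infty$. ∎

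### Appendix B: proof of Theorem 1

We average over the rows of $J$, as in Ben Arous and Guionnet (1995), and then use a stopped version of the relative entropy method (see Jabin and Wang, 2018). Intensities and likelihood ratios of point processes are as in Brémaud (1981).

**Averaging over couplings.** Let $\mathcal F_t$ be generated by the positions and the spikes up to $t$. Let $\theta_n$ be the right side of (3) with expectations replaced by empirical averages over the $n$ neurons. Put

$$
D(t)=\|\theta_n-\theta\|_t,\qquad k_i(t)=N_i(t-).
$$

For fixed spike trains, the likelihood of (1) is a product whose $i$th factor involves only the $i$th row of $J$. The rows are independent, so the averaged likelihood factorizes too.

Consequently, the $\mathcal F_t$-intensity $\lambda_i^P$ of neuron $i$ under $P$ is (14) for the process

$$
X(s)=\mu_n(x_i,s)+n^{-1/2}\sum_jJ_{ij}^\top z_j(s),
$$

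with all spike trains held fixed. Its mean and covariance are given by $\theta_n$. The intensity $\lambda_i^Q$ under $Q$ is (14) for the Gaussian process with parameters $\theta$.

**Concentration under $Q$.** Let $\gamma=1/25$. We claim that, uniformly in $t\le T$,

$$
Q\big(\sqrt n\,D(t)>s,\ \max_ik_i(t)\le n^\gamma\big)\le Ce^{-cs^2},\qquad0\le s\le n^{1/4}. \tag{17}
$$

We use two standard facts about the supremum $Y$ of the absolute difference between empirical and true means over a countable class of functions.

- If the class has envelope $F$ and $L^2$ bracketing numbers $\mathcal N(\epsilon)$, then $\mathbb EY\le Cn^{-1/2}\int_0^{\|F\|_2}\sqrt{1+\log\mathcal N(\epsilon)}\,d\epsilon$ (van der Vaart, 1998, Corollary 19.35).
- If its functions are bounded by $U$ and have variance at most $v$, then $\Pr(Y>\mathbb EY+s)\le\exp\{-cns^2/(v+U\,\mathbb EY+Us)\}$ (Bousquet, 2002).

Apply them to the functions averaged in (3), at times up to $t$, multiplied by $\mathbf 1\{N(t-)\le n^\gamma\}$. Left continuity in time and continuity in position reduce this to a countable class. It has envelope $C(1+N(T))^2$, uniform bound $Cn^{2\gamma}$ and bounded variances.

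The functions are indexed by a pair of times, or by a position and a time. On a parameter cell of diameter $\eta$, their oscillation is at most $C(1+N(T))(\eta N(T)+k')$, where $k'$ counts the spikes in two intervals of length $\eta$. By (16), this has $L^2$ norm at most $C\eta^{1/4}$. The bracketing numbers are thus polynomial in $1/\epsilon$, and $\mathbb EY\le Cn^{-1/2}$.

Truncation changes the true means by at most $Cn^{-1/2}$, again by (16). So $D(t)\le Y+Cn^{-1/2}$ when $\max_ik_i(t)\le n^\gamma$. The second fact now gives (17), because $2\gamma<1/4$.

**Stopping.** Define

$$
\Gamma(t)=\frac1n\sum_i\lambda_i^Q(t)\,(1+k_i(t))^{12}.
$$

Under $Q$, the intensity $\lambda_i^Q(t)$ is at most a conditional expectation of $e^{X(t)}$. The summands are therefore i.i.d., with all moments bounded uniformly in $t\le T$. Choose $C_1$ to exceed both $\sup_{t\le T}\mathbb E_Q\Gamma(t)$ and $\langle N(T)^3\rangle$ by at least one.

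Let $\sigma$ be the infimum of the times at which one of the following fails, capped at $T$:

$$
\max_ik_i(t)\le n^\gamma,\quad D(t)\le n^{-1/4},\quad\frac1n\sum_ik_i(t)^3\le C_1,\quad\int_0^t(\Gamma(s)-C_1)_+\,ds\le\frac1n. \tag{18}
$$

The left sides are nondecreasing and left continuous, so (18) holds for all $t\le\sigma$. Also $\sigma<\zeta_n$. For every $p$,

$$
Q(\sigma<T)=O(n^{-p}). \tag{19}
$$

For the first condition this follows from (16) and Markov's inequality, and for the second from (17). For the last two, an average of $n$ centered i.i.d. variables with all moments has $2p$th moment $O(n^{-p})$. In particular $\mathbb E_Q(\Gamma(s)-C_1)_+=O(n^{-p})$ for every $p$.

For $t\le\sigma$, apply Lemma 3 and then Lemma 2 to the numerator and denominator of (14). The weights attached to neuron $j$ have $\eta_l\le Ck_j/\sqrt n$. By (18), the hypotheses of Lemma 3 hold for large $n$, and $\sum_l\eta_l^3\le Cn^{-1/2}$. We obtain

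$$
\Big|\log\frac{\lambda_i^P(t)}{\lambda_i^Q(t)}\Big|\le C(1+k_i(t))^6\big(D(t)+n^{-1/2}\big).
$$

The right side is bounded, since $6\gamma<1/4$. Using the last condition in (18), it follows that

$$
\mathcal V_t:=\sum_i\int_0^{t\wedge\sigma}\frac{(\lambda_i^P-\lambda_i^Q)^2}{\lambda_i^Q}\,ds\le C\int_0^{t\wedge\sigma}(1+nD^2)\,\Gamma\,ds\le C+C\int_0^{t\wedge\sigma}nD^2\,ds. \tag{20}
$$

By (17) and (18), there is also $\alpha>0$ such that

$$
\sup_{s\le T}\mathbb E_Q\exp\big(\alpha\,nD(s)^2\mathbf 1_{s\le\sigma}\big)\le C. \tag{21}
$$

**Entropy.** The density of $P$ with respect to $Q$ on $\mathcal F_{t\wedge\sigma}$ is

$$
\mathcal L_t=\exp\sum_i\int_0^{t\wedge\sigma}\Big(\log\frac{\lambda_i^P}{\lambda_i^Q}\,dN_i-(\lambda_i^P-\lambda_i^Q)\,ds\Big).
$$

The process $\mathcal L_te^{-\mathcal V_t}$ is the stochastic exponential of $\sum_i\int(\lambda_i^P/\lambda_i^Q-1)(dN_i-\lambda_i^Pds)$, stopped at $\sigma$. Its $P$-mean is therefore at most one.

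Fix $A\in\mathcal F_\sigma$ with $P(A)>0$. Put $P_A=P(\cdot\mid A)$ and $s_A=\log(1/P(A))$. Let $h(t)$ be the relative entropy of $P_A$ with respect to $Q$ on $\mathcal F_{t\wedge\sigma}$. Since $dP_A/dP\le e^{s_A}$, Jensen's inequality gives

$$
h(t)\le s_A+\mathbb E_{P_A}\log(\mathcal L_te^{-\mathcal V_t})+\mathbb E_{P_A}\mathcal V_t\le2s_A+\mathbb E_{P_A}\mathcal V_t.
$$

This is finite by (18) and (20). The entropy inequality and (21) give $\mathbb E_{P_A}(nD(s)^2\mathbf 1_{s\le\sigma})\le(h(s)+C)/\alpha$. Substituting in (20),

$$
h(t)\le2s_A+C+C\int_0^th(s)\,ds.
$$

Gronwall's lemma yields

$$
h(T)\le C(1+s_A). \tag{22}
$$

Since $P_A$ is supported on $A$, we also have $h(T)\ge\log(1/Q(A))$. Hence $P(A)\le e\,Q(A)^{1/C}$.

Applying this to $\{\sigma<T\}$ and using (19) shows that $P(\sigma<T)=O(n^{-p})$ for every $p$. Applying it to $A\cap\{\sigma=T\}$ for a general event $A$ completes part (a).

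For (b), let $\tilde P=\mathcal L_TQ$ on $\mathcal F_T$. This law is exchangeable and is within $P(\sigma<T)$ of $P$ in total variation. By (22) with $A$ the whole space, its entropy relative to $Q$ is at most $C$.

Relative entropy with respect to a product measure is superadditive over disjoint blocks. The marginal of $\tilde P$ on $\ell$ neurons therefore has relative entropy at most $C/\lfloor n/\ell\rfloor$. Pinsker's inequality finishes the proof. ∎

### Appendix C: proof of Lemma 1

Write $W=G+M-a\,\mathrm{Id}$, where $G_{ij}=J_{ij}^\top B(0)/\sqrt n$ and $m/n\le M_{ij}\le C/n$. The entries of $\sqrt nG$ are i.i.d., centered and sub-Gaussian, with variance $g^2$. With high probability $\|G\|\le C_2$. We treat concentrated and spread-out vectors separately, following Rudelson and Vershynin (2008).

**Concentrated vectors.** Fix a set $A$ of $k=\lceil\delta n\rceil\le n/2$ indices and a unit vector $w$ supported on $A$. The variables $Y_i=\sqrt n(Gw)_i$ are independent and centered, with variance $g^2$ and uniformly bounded fourth moment.

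Hölder's inequality gives $\mathbb E(Y_i)_+=\frac12\mathbb E|Y_i|\ge c$. The Paley–Zygmund inequality then gives $\Pr(Y_i\ge c)\ge c$, with a smaller $c$. By Chernoff's bound there is $c_1\in(0,C_2)$, independent of $\delta$, $A$ and $w$, such that

$$
\Pr\big(\|(Gw)_+\mathbf 1_{A^c}\|<2c_1\big)\le e^{-c_1n}.
$$

For each $A$, take a net of mesh $c_1/C_2$ in the unit sphere supported on $A$. There are at most $\binom nk(3C_2/c_1)^k$ net points in all, which is below $e^{c_1n/2}$ for small $\delta$ and large $n$. Hence, with high probability, $\|(Gw)_+\mathbf 1_{A^c}\|\ge c_1\|w\|$ for every $A$ and every $w$ supported on $A$.

Now let $v\ge0$ be a unit vector with $\|v\|_1\le\delta\sqrt n$. Let $A$ index its $k$ largest coordinates, and split $v=v'+v''$ along $A$ and $A^c$. Then $\|v''\|^2\le\|v\|_1^2/k\le\delta$ and $\|Mv\|\le C\delta$. Restricting to the rows in $A^c$,

$$
\|(Wv)_+\|\ge c_1\sqrt{1-\delta}-(C_2+a)\sqrt\delta-C\delta\ge c_1/2
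$$

for small $\delta$. This proves the first assertion.

**Reduction for spread-out vectors.** Assume (6), and let $W_0=G+(m/n)\mathbf 1\mathbf 1^\top-a\,\mathrm{Id}$. For $v\ge0$ we have $Wv\ge W_0v$. We will find constants $b,c_0>0$ such that

$$
\min_{p\in[0,b]^n}\frac1n\big\|\big(\tfrac12c_0\mathbf 1-W_0^\top p\big)_+\big\|^2\to0\quad\text{in probability.} \tag{23}
$$

This suffices. For a minimizer $p$ and any unit $v\ge0$ with $\|v\|_1>\delta\sqrt n$,

$$
b\sqrt n\,\|(Wv)_+\|\ge p^\top W_0v\ge\tfrac12c_0\|v\|_1-\big\|\big(\tfrac12c_0\mathbf 1-W_0^\top p\big)_+\big\|\ge\tfrac14c_0\delta\sqrt n,
$$

simultaneously for all such $v$ with high probability.

**Gaussian weights.** We use Gordon's (1988) comparison inequality in the form given by Thrampoulidis et al. (2015). Let $\Xi$ be a standard Gaussian matrix, $\xi,\xi'$ independent standard Gaussian vectors, and $\psi$ a continuous function. For $v$ and $p$ ranging over compact sets,

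$$
\Pr\Big(\min_v\max_p\{p^\top\Xi v+\psi(v,p)\}<0\Big)\le2\Pr\Big(\min_v\max_p\{\|v\|\,\xi^\top p+\|p\|\,\xi'^\top v+\psi(v,p)\}\le0\Big).
$$

Apply this to $n^{-1/2}(p^\top W_0v-c_0\mathbf 1^\top v)$, with $v\ge0$ a unit vector and $p\in[0,b]^n$. In the comparison problem choose $p_i=\min(\sqrt2(\xi_i)_+,b)$, and let $\bar p$ be the average of these coordinates. The value of that problem is at least

$$
\frac gn\,\xi^\top p-\frac1{\sqrt n}\Big\|\Big(g\frac{\|p\|}{\sqrt n}\,\xi'+(m\bar p-c_0)\mathbf 1-ap\Big)_-\Big\|.
$$

By the law of large numbers, this has a deterministic limit. As $b\to\infty$ and $c_0\to0$, that limit tends to

$$
\frac g{\sqrt2}-\Big(\mathbb E\big(g\xi_1'+m/\sqrt\pi-\sqrt2\,a\,(\xi_1)_+\big)_-^2\Big)^{1/2},
$$

which is positive by (6). Fix $b$ and $c_0$ for which the limit is positive.

With high probability, every $v\ge0$ then admits $p\in[0,b]^n$ with $p^\top W_0v\ge c_0\mathbf 1^\top v$. The minimax theorem, applied to the simplex and the box, gives a single $p\in[0,b]^n$ with

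$$
W_0^\top p\ge c_0\mathbf 1. \tag{24}
$$

**General weights.** We apply Lindeberg's method to a smoothed minimum, as in Chatterjee (2005) and Montanari and Saeed (2022). Let $\varphi$ be the convolution of $s\mapsto(3c_0/4-s)_+$ with a smooth probability density supported on $[-c_0/4,c_0/4]$. Then $\varphi$ is 1-Lipschitz, vanishes on $[c_0,\infty)$, and dominates $(c_0/2-s)_+$. The second and third derivatives of $\varphi^2$ are bounded. Put

$$
\varphi_j(p)=\varphi\big((W_0^\top p)_j\big),\qquad U(p)=\sum_j\varphi_j(p)^2,\qquad F=-\frac1{\beta n}\log\sum_{p\in\mathcal P}e^{-\beta U(p)},
$$

where $\mathcal P=[0,b]^n\cap\eta\mathbb Z^n$. Then $F$ is within $\beta^{-1}\log(1+b/\eta)$ of $\min_{\mathcal P}U/n$.

For Gaussian weights, rounding the vector in (24) gives $\min_{\mathcal P}U/n\le C\eta^2$ with high probability. This minimum is always at most $\varphi(0)^2$, so its expectation is at most $C\eta^2+o(1)$.

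The entry $\chi=\sqrt nG_{ij}$ enters only $\varphi_j$, with coefficient at most $b/\sqrt n$. Therefore $|\partial_\chi^3F|$ is at most $C_\beta n^{-5/2}$ times the average of $(1+\varphi_j)^3$ under the weights $e^{-\beta U}$.

Removing the factor $e^{-\beta\varphi_j^2}$ from these weights can only increase that average, since the factor decreases in $\varphi_j$ while $(1+\varphi_j)^3$ increases. The remaining weights do not depend on column $j$ of $G$. Averaging over all entries other than $\chi$, each of which may have either law, therefore gives

$$
\mathbb E|\partial_\chi^3F|\le C_\beta n^{-5/2}(1+|\chi|^3).
$$

By Taylor's formula, replacing the $n^2$ entries one at a time by Gaussians of the same variance changes $\mathbb EF$ by $O(n^{-1/2})$. Letting $n\to\infty$, then $\beta\to\infty$, then $\eta\to0$, we get $\mathbb E\min_{[0,b]^n}U/n\to0$. This implies (23). ∎

## References

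Ben Arous, G., and Guionnet, A. (1995). Large deviations for Langevin spin glass dynamics. *Probab. Theory Related Fields*, 102, 455–509.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 334, 495–500.

Brémaud, P. (1981). *Point Processes and Queues: Martingale Dynamics*. Springer.

Bunin, G. (2017). Ecological communities with Lotka–Volterra dynamics. *Phys. Rev. E*, 95, 042414.

Cabana, T., and Touboul, J. (2013). Large deviations, dynamics and phase transitions in large stochastic and disordered neural networks. *J. Stat. Phys.*, 153, 211–269.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chevallier, J., Duarte, A., Löcherbach, E., and Ost, G. (2019). Mean field limits for nonlinear spatially extended Hawkes processes with exponential memory kernels. *Stochastic Process. Appl.*, 129, 1–27.

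Delattre, S., Fournier, N., and Hoffmann, M. (2016). Hawkes processes on large networks. *Ann. Appl. Probab.*, 26, 216–261.

Dembo, A., Lubetzky, E., and Zeitouni, O. (2021). Universality for Langevin-like spin glass dynamics. *Ann. Appl. Probab.*, 31, 2864–2880.

Gerhard, F., Deger, M., and Truccolo, W. (2017). On the stability and dynamics of stochastic spiking neuron models: nonlinear Hawkes process and point process GLMs. *PLoS Comput. Biol.*, 13, e1005390.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.*, 1317, 84–106.

Grunwald, M. (1996). Sanov results for Glauber spin-glass dynamics. *Probab. Theory Related Fields*, 106, 187–232.

Hocker, D., and Park, I. M. (2017). Multistep inference for generalized linear spiking models curbs runaway excitation. *IEEE/EMBS Conference on Neural Engineering*.

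Jabin, P.-E., and Wang, Z. (2018). Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. *Invent. Math.*, 214, 523–591.

Montanari, A., and Saeed, B. (2022). Universality of empirical risk minimization. *Conference on Learning Theory*.

Petrillo, G. (2026). When is a Hawkes process a Cox process? arXiv:2612.26908.

Rudelson, M., and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 218, 600–633.

Rule, M., and Sanguinetti, G. (2018). Autoregressive point-processes as latent state-space models: a moment-closure approach to fluctuations and autocorrelations. arXiv:1801.00475.

Sompolinsky, H., Crisanti, A., and Sommers, H.-J. (1988). Chaos in random neural networks. *Phys. Rev. Lett.*, 61, 259–262.

Thrampoulidis, C., Oymak, S., and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Conference on Learning Theory*.

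Touboul, J. (2026). Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang. arXiv:2610.38893.

Truccolo, W., Eden, U. T., Fellows, M. R., Donoghue, J. P., and Brown, E. N. (2005). A point process framework for relating neural spiking activity to spiking history, neural ensemble, and extrinsic covariate effects. *J. Neurophysiol.*, 93, 1074–1089.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van Meegen, A., and van Albada, S. J. (2019). A microscopic theory of intrinsic timescales in spiking neural networks. arXiv:1909.01908.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
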